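# Quiet Intervals: How Input Angles Limit the Depth of Brickwork Free-Fermion Re-Uploading Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matchgate and off-diagonal ($XX$, $YY$) chains on $n$ qubits that alternate $L$ identical $R_y$ encoding layers with single ansatz layers at uniformly random parameters. The Lie-algebraic variance formula does not apply to these circuits. Call an interval $I$ of qubits *quiet* if $|I|^2\sum_{k\in I}\sin^2\phi_k\le1$, and let $\ell$ be the length of the longest one. For every input with $\ell\le n/4$, we prove that the output variance is $O(e^{-cL/\ell^2}+Le^{-cn})$. A readout inside that interval attains the exponent $L/\ell^2$ up to a constant. For the off-diagonal chain, this lower bound needs $\ell\ge2$ and carries a factor that vanishes on computational-basis inputs. For independent angles of Gaussian spread $\sigma\le1$ and $L\le n^2$, the mean variance of a central readout is $\exp[-\Theta(L^{1/3}\log^{2/3}(1+\sigma^2L))]$, up to powers of $L$ and $\sigma$. Hence, for $\log^3n\le L\le n^2$, the largest spread that keeps it inverse polynomial is of order $(\log n/L)^{3/4}$. Uniform angles protect the variance after one upload, but in this range they make supervised-loss gradients superpolynomially small in mean square. No design assumption is used.

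## I. Introduction

A parameterized quantum circuit is hard to train from a random start if its output barely depends on the parameters. The usual diagnostic is the output variance over the parameters. A barren plateau is a variance that is exponentially small in the number $n$ of qubits [1]. The variance is known exactly when the circuit forms a 2-design on its dynamical Lie group and the readout lies in the Lie algebra [2], [3].

Strobl et al. [4] used this theory to show that the classical input distribution matters. With one $R_y$ encoding layer and the off-diagonal ansatz, the output vanishes on computational-basis inputs, while uniform angles give mean variance $\Theta(1/n)$. They turn this into a preprocessing certificate. The circuit they train, however, re-uploads [5] the same angles between single ansatz layers. These layers are not designs, and the encoding gates lie outside the algebra. Apart from the exact zero, their evidence for this circuit is numerical, and its asymptotic behavior is left open.

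We determine that behavior and find that it reverses the single-upload advice. In the Heisenberg picture, the readout is a Pauli string whose two ends diffuse. Each upload knocks it out of the algebra with probability about $\sum_k\sin^2\phi_k$, summed over the qubits it covers. Keeping both ends inside an interval $I$ costs a rate $|I|^{-2}$ per layer. The string survives best where these two losses balance. For angles of size $\sigma$, this gives the length $\sigma^{-2/3}$ and the decay rate $\sigma^{4/3}$.

This picture only yields a lower bound on the variance. A string that leaves the algebra moves among exponentially many others and can still contribute. A direct spectral-gap estimate of these contributions carries a prefactor $2^{n/2}$, which hides the threshold. Our upper bound instead conditions the string on contributing to the output. We show that the conditioned process must have low entropy, and that keeping its entropy low has a fixed cost per upload.

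Several earlier works treat neighboring questions. Barthe and Pérez-Salinas [6] bound the difference between gradient variances with and without data gates. Wang et al. [7] prove concentration of the data-averaged state when successive layers carry independent data. Diaz et al. [8] treat Haar-random matchgate circuits and observe that one final $R_y$ gate can create a barren plateau. Ballar Trigueros et al. [9] analyze doped matchgate circuits rigorously for Haar-random blocks and numerically for brickwork blocks. Pocklington and Clerk [10] solve matchgate circuits with Pauli noise, which damps strings without creating new ones. Small angles are also known to help in weakly entangling circuits [11] and quantum kernels [12]. We know of no earlier matching bounds for the circuits studied here.

Our quiet length is modeled on the Fefferman–Phong scale for Schrödinger operators [13]. The balance above parallels confinement in the Ising model [14], and the exponent $1/3$ of the mean is the Donsker–Varadhan trapping exponent [15].

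In this work we (i) bound the variance of each input in terms of its quiet length; (ii) determine the exponent of the mean variance for clustered and uniform priors when $L\le n^2$; (iii) deduce the critical angle spread; and (iv) transfer these results to the supervised loss and to preprocessing. Section II defines the model, Section III presents the results, and Section IV discusses their limits. The longer proofs are in the appendices.

## II. Background

*a) Circuits:* We consider an open chain of $n\ge3$ qubits. The matchgate family has generators $Z_k$ and $X_kX_{k+1}$. The off-diagonal family has generators $X_kX_{k+1}$ and $Y_kY_{k+1}$. A *block* applies $e^{-\mathrm i\theta G/2}$ once for each generator $G$, in two sublayers of commuting gates. For matchgates, the sublayers are the $Z$ gates and the $XX$ gates. For the off-diagonal family, they are the odd bonds and the even bonds. All parameters are independent and uniform on $[0,2\pi)$.

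*b) Encoding and Measurement:* With $L\ge2$ uploads and blocks $U_0,\dots,U_L$, the circuit is
$$U=U_LS\,U_{L-1}\cdots U_1S\,U_0,\qquad S=\bigotimes_kR_y(\phi_k).\tag{1}$$
The output is $f_\theta(\phi)=\langle0|U^\dagger O_iU|0\rangle$. The readout is $O_i=Z_i$ for matchgates and $O_i=X_iX_{i+1}+Y_iY_{i+1}$ for the off-diagonal family. These are the re-uploading models of [4]. We write
$$V_i=\operatorname{Var}_\theta f_\theta(\phi),\qquad s_k=\sin^2\phi_k,\qquad s(I)=\sum_{k\in I}s_k.$$

The *clustered prior* adds independent $\mathcal N(0,\sigma^2)$ jitter, with $0<\sigma\le1$, to angles in $\{0,\pi\}$. The *uniform prior* draws independent uniform angles, and for it we set $\sigma=1$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

*c) Strings and Majorana Paths:* Pauli strings are taken up to phase. For a string $T$, let $\tau_T$ send $P$ to $TP$ if the two anticommute, and fix $P$ otherwise. This involution preserves commutation relations and satisfies $\tau_T\tau_{T'}\tau_T=\tau_{\tau_T(T')}$. It also acts on real functions of strings, for which $\|\cdot\|$ is the Euclidean norm.

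On an interval $I$, number the qubits from its left end and put $\gamma_{2k-1}=Z_1\cdots Z_{k-1}X_k$ and $\gamma_{2k}=Z_1\cdots Z_{k-1}Y_k$. Each string on $I$ is the product of a unique set of these modes, which we call *occupied*. Each generator $G$ inside $I$ is a product of two modes, and $\tau_G$ exchanges their occupations. Viewed as edges, the matchgate generators form one path through all modes. The off-diagonal generators form the two paths $(1,4,5,8,\dots)$ and $(2,3,6,7,\dots)$, each with one mode per qubit.

Let $\Pi_I$ average over all permutations of the modes within each path. The interchange process on a path with $\nu$ vertices has spectral gap $2-2\cos(\pi/\nu)$ [16]. Therefore
$$\|h-\Pi_Ih\|^2\le C|I|^2\sum_{G\text{ inside }I}\|h-\tau_Gh\|^2.\tag{2}$$
A string is *frozen* on $I$ if it commutes with all generators inside $I$, that is, if these permutations fix it. This means that it repeats a single letter on $I$. For matchgates that letter must be the identity or $Z$.

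*d) The Pauli Walk:* Second moments of random circuits are commonly expressed through a Markov chain on strings [17], [18]. Define the symmetric stochastic matrices
$$B_a=\prod_{G\text{ in sublayer }a}\frac{1+\tau_G}{2},\qquad E=\prod_k\big(1-s_k+s_k\tau_{Y_k}\big),\tag{3}$$
where sublayer $1$ is the one applied last in a block. The *walk* takes the $N=3L+2$ steps $B_1,B_2,E,\dots,E,B_1,B_2$. Equivalently, each gate tosses a coin and applies its involution if the coin is on. Let $p(P)$ be the probability that the walk from $P$ ends in the set $\mathcal Z$ of diagonal strings.

**Lemma 1.** *Let $v(P)=\mathbb E_\theta\langle0|U^\dagger PU|0\rangle^2$. Then $V_i$ is the sum of $v(P)$ over the strings in $O_i$. For matchgates, $v=p$. For the off-diagonal family,*
$$p^\circ(P)\le v(P)\le p(P)+L\,(3/4)^{(n-2)/4},\tag{4}$$
*where $p^\circ$ counts only trajectories that never enter an encoding step in $\{X,Z\}^{\otimes n}$.*

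The proof is in Appendix A.

## III. Results

*a) Quiet-Length Criterion:* Call an interval $I$ *quiet* if $|I|^2s(I)\le1$, and let $\ell=\ell(\phi)$ be the length of the longest quiet interval. Single sites are always quiet. Subintervals of quiet intervals are quiet, so one pass over the angles computes $\ell$. Put $\chi_i=1$ for matchgates and $\chi_i=s_is_{i+1}$ for the off-diagonal family.

**Theorem 1.** *For both families, every input with $\ell\le n/4$ and every readout satisfy*
$$V_i\le Ce^{-cL/\ell^2}+CLe^{-cn}.\tag{5}$$
*Conversely, some readout inside a longest quiet interval satisfies*
$$V_i\ge c\,\chi_i\,\ell^{-2}e^{-CL/\ell^2}.\tag{6}$$
*The lower bound holds for every input in the matchgate family, and for every input with $\ell\ge2$ in the off-diagonal family.*

In particular, take matchgates with $L\le\operatorname{poly}(n)$ and $\ell\le n/4$. Then some readout has inverse-polynomial variance if and only if $L=O(\ell^2\log n)$. For the off-diagonal family, a factor like $\chi_i$ is necessary because the output vanishes on computational-basis inputs. The input $\phi_k=\pi/2$, which maximizes the single-upload purity in [4], has the worst possible value $\ell=1$.

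The theorem follows from two estimates. The first is proved in Appendix B.

**Proposition 1.** *Let $r\ge0$ be an integer such that $I=[i-2r,\,i+2r+1]$ lies in the chain. Then*
$$V_i\ge\frac{c\,\chi_i}{(r+1)^2}\,e^{-CL/(r+1)^2}\prod_{k\in I}(1-s_k)^L.\tag{7}$$

For the second estimate, call an interval of length $m$ a *window*. The *middle* of a window $W$ consists of its $k$-th sites with $m/3\le k\le2m/3$. Define
$$\lambda_m=\min\Big\{m^{-2},\ \min_Ws(\operatorname{mid}W)\Big\}.\tag{8}$$

**Proposition 2.** *There is an absolute constant $m_0$ such that, for $m_0\le m\le n\le4L+6$, every input and every generator $P$ satisfy*
$$p(P)\le C\exp\big(-c\min\{n,\,L\lambda_m\}\big).\tag{9}$$

This is proved in Appendices C–E, for either order of the sublayers. The hypothesis $n\le4L+6$ is harmless. A block extends a string by at most two sites on each side, so $p(P)$ is unchanged if we keep only $n'=\min\{n,4L+6\}$ consecutive qubits containing the light cone.

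*Proof of Theorem 1.* Take $m=\max\{m_0,3\ell+6\}$. Every middle has more than $\ell$ sites and so is not quiet, which gives $\lambda_m=m^{-2}$. If $m\le n'$, then (4) and (9) give (5). If $m>n'$, then either $n$ or $L/\ell^2$ is bounded, and (5) is trivial.

For (6) with $\ell\ge2$, take $r=\lfloor(\ell-2)/4\rfloor$ and place $I$ inside a longest quiet interval. Then $s(I)\le\ell^{-2}\le1/4$, so the product in (7) is at least $e^{-2L/\ell^2}$.

For matchgates with $\ell=1$, turn off all $XX$ coins next to site $i$. If $s_i\le1/2$, turn off its encoding coins as well. Otherwise turn them all on, so that each upload exchanges $Z_i$ and $X_i$. Keep the $Z_i$ coins off, except after the first two encoding steps when $L$ is odd. In that case the walk begins $Z\to X\to Y\to Y\to X\to Z$. It ends at $Z_i$ in all cases, with probability at least $e^{-CL}$. ∎

*b) Input Priors:* We next average over inputs, which gives the mean sample-wise variance of [4]. Set
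$$\beta=\log(1+\sigma^2L),\qquad\Phi=L^{1/3}\beta^{2/3}.$$

**Theorem 2.** *Let $2\le L\le n^2$. For both families and both priors,*
$$c\,\chi\,L^{-1}e^{-C\Phi}\le\mathbb E_\phi V_i\le CL\,e^{-c\Phi},\tag{10}$$
*where $\chi=1$ for matchgates and $\chi=\sigma^4$ for the off-diagonal family. The upper bound holds for every $i$, and the lower bound for $i=\lfloor n/2\rfloor$.*

*Proof.* We first show that, for $t\ge0$,
$$\mathbb Ee^{-ts_k}\le(1+\sigma^2t)^{-c},\quad\mathbb E(1-s_k)^L\ge e^{-C\beta},\quad\mathbb E\,s_k(1-s_k)^L\ge c\sigma^2e^{-C\beta}.\tag{11}$$
Let $\xi$ be the distance from $\phi_k$ to $\pi\mathbb Z$, so that $4\xi^2/\pi^2\le s_k\le\xi^2$ and $\mathbb E\xi^2\le\sigma^2$. Its density is at most $C/\sigma$ everywhere and at least $c/\sigma$ on $[0,\sigma]$. Hence $\mathbb Ee^{-ts_k}$ is bounded both by $1-c\min\{\sigma^2t,1\}$ and by $C(\sigma^2t)^{-1/2}$, which gives the first estimate. Restricting to $\frac12\sigma e^{-\beta/2}\le\xi\le\sigma e^{-\beta/2}$ gives the third, and also the second when $\sigma^2L\ge1/2$. Otherwise the second follows from $(1-s_k)^L\ge1-Ls_k$.

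For the upper bound we may assume that $\Phi\ge1$ and that $L$ is large. Then $m=\lfloor(L/\beta)^{1/3}\rfloor$ satisfies $m_0\le m\le\sqrt L\le n'$. By (9),
$$p(P)\le C\Big(e^{-cn'}+e^{-cL/m^2}+\sum_We^{-cL\,s(\operatorname{mid}W)}\Big).$$
There are at most $4L+6$ windows. By (11), each summand has mean at most $e^{-c\beta m}$. All of $n'$, $L/m^2$ and $\beta m$ are at least $c\Phi$, so Lemma 1 gives the upper bound.

For the lower bound take $r=\lfloor\frac1{12}\min\{(L/\beta)^{1/3},\sqrt L\}\rfloor$. Then $4r+2\le n$, so the interval in (7) fits. Moreover, $L/(r+1)^2\le C(\Phi+1)$ and $\beta(r+1)\le2\Phi$. Averaging (7) with (11) completes the proof. ∎

*c) Critical Spread:* Assume that $L\le n^2$ and $\sigma\ge1/\operatorname{poly}(n)$. By Theorem 2, the central readout has inverse-polynomial mean variance exactly when $\Phi=O(\log n)$. For uniform angles or fixed $\sigma$, this says $L=O(\log^3n/(\log\log n)^2)$.

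If $L\ge\log^3n$, the same condition forces $\beta=O(1)$, and then $\Phi=\Theta(\sigma^{4/3}L)$. The inequality $\Phi\le\sigma^{4/3}L$ always holds. Thus, for $\log^3n\le L\le n^2$,
$$\mathbb E_\phi V_{\lfloor n/2\rfloor}\ge\frac1{\operatorname{poly}(n)}\quad\Longleftrightarrow\quad\sigma=O\Big(\big(\tfrac{\log n}{L}\big)^{3/4}\Big).\tag{12}$$

*d) Typical Inputs:* The mean can be carried by rare inputs. A given interval of length $m$ is quiet only if all its $s_k$ are at most $m^{-2}$, which has probability at most $(C/\sigma m)^m$. For uniform angles or fixed $\sigma$, we therefore have $\ell\le\log n$ with probability $1-n^{-\omega(1)}$. At $L=\lceil n\log^2n\rceil$, Theorem 1 gives all such inputs variance $e^{-\Omega(n)}$. This is an exponential barren plateau at every fixed clustering width. At the same depth, the mean variance of the central readout is still $\exp[-\Theta(n^{1/3}\log^{4/3}n)]$.

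*e) Supervised Loss and Preprocessing:* Consider $M$ inputs with outputs $f_a$, labels $|y_a|\le1$ and mean sample-wise variance $\bar V$. Let $\mathcal L=\frac1M\sum_a(f_a-y_a)^2$. Each $f_a$ has only the frequencies $0,\pm1$ in each parameter. Parseval's identity thus gives $\mathbb E(\partial_jf_a)^2\le\operatorname{Var}f_a\le\mathbb E\|\nabla f_a\|^2$, and consequently
$$\mathbb E_\theta(\partial_j\mathcal L)^2\le36\,\bar V\ \text{ for all labels},\qquad\mathbb E_\theta\|\nabla\mathcal L\|^2\ge4\bar V/M\ \text{ for some labels}.\tag{13}$$
The first bound uses $|f_a-y_a|\le3$ and Cauchy–Schwarz. The second follows by averaging over independent random signs $y_a$.

The shared random rotation of [4] gives each input uniform angles and passes the purity test with probability bounded below by a constant. Conditioned on acceptance, the expectation of $\bar V$ therefore obeys the upper bound in (10) with $\sigma=1$. For $\log^3n\le L\le n^2$, this preprocessing makes the expected mean-square loss gradient superpolynomially small, for every dataset it applies to and all bounded labels.

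Shrinking the angles avoids this loss of variance. Map bounded features affinely into $[\frac14L^{-3/4},\frac12L^{-3/4}]$ and apply (7) with $r=\lfloor\sqrt L/12\rfloor$. For $L\le n^2$, the central readout then has variance at least $c/L$ for matchgates and $c/L^4$ for the off-diagonal family, on every input.

## IV. Conclusion

After one upload, the relevant property of an input is its overlap with the Lie algebra. After many uploads, the decay rate is set by the longest stretch of angles near the computational basis. Table I collects the resulting exponents.

**Table I.** Exponents up to constants. The first row assumes matchgates, the best readout, $\ell\le n/4$ and $L/\ell^2\le n$. The other rows give means for both families with the central readout, $L\le n^2$ and $\sigma\ge1/\operatorname{poly}(n)$.

| Input | Decay exponent | Inverse polynomial exactly when |
|---|---|---|
| Fixed input | $L/\ell^2$ | $L=O(\ell^2\log n)$ |
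| Clustered, $\sigma^2L\le1$ | $\sigma^{4/3}L$ | $L=O(\sigma^{-4/3}\log n)$ |
| Uniform, or fixed $\sigma$ | $L^{1/3}\log^{2/3}L$ | $L=O(\log^3n/(\log\log n)^2)$ |

The constants are not optimized and give no useful numerical prediction at small sizes. We have not treated blocks of growing depth, and we have no matching upper bound for general inputs with $\ell>n/4$. The results concern uniformly random initialization. The lower bounds imply neither successful learning nor hardness of classical simulation.

## Appendix A: Reduction to the Walk

We prove Lemma 1. Multiplying a block on the left by a generator amounts, up to phase, to shifting one parameter by $\pi$ and changing the signs of some others. The law of the state after a block is thus invariant under conjugation by each generator. It follows that $\mathbb E\langle P\rangle=0$ unless $P$ is frozen on the chain, and that $\mathbb E\langle P\rangle\langle P'\rangle=0$ unless $PP'$ is frozen. This proves the formula for $V_i$.

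Let $v_t(P)=\mathbb E\langle P\rangle^2$ after block $t$. On $|0\rangle$ this function is $1_{\mathcal Z}$, and a gate with a uniform angle applies $(1+\tau_G)/2$ to it.

An encoding layer expands $P$ into the strings $PY_J$, where $J$ ranges over subsets of the sites carrying $X$ or $Z$. Up to sign, such a site contributes $\sin\phi_k$ if it is in $J$ and $\cos\phi_k$ otherwise. The squared terms give $Ev_t$. A cross term between $J\ne J'$ survives only if $Y_{J\triangle J'}$ is frozen. This is impossible for matchgates. For the off-diagonal family, it requires $P\in\mathcal F:=\{X,Z\}^{\otimes n}$ and $J'=J^c$. Hence
$$v_{t+1}=B_1B_2(Ev_t+\delta_t),\qquad|\delta_t(P)|\le1_{\mathcal F}(P)\,2^{-n}\sum_{Q\in\mathcal F}v_t(Q),$$
where we used $|\sin\phi_k\cos\phi_k|\le1/2$. The function $Ev_t+\delta_t$ is a second moment and so is nonnegative. Discarding its values on $\mathcal F$ gives $v\ge p^\circ$.

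We can write $v_t=B_1w$ with $0\le w\le1$ and $\sum w=2^n$, so $\|w\|^2\le2^n$. On each of its at least $(n-2)/2$ bonds, $B_1$ maps the indicator $XX+ZZ+XZ+ZX$ to $XX+ZZ+\frac12(XZ+IY+ZX+YI)$. This multiplies the squared norm by $3/4$. Therefore
$$|\delta_t|\le2^{-n}\|B_11_{\mathcal F}\|\,\|w\|\le(3/4)^{(n-2)/4}.$$
Stochastic matrices contract the supremum norm, so summing over the uploads proves (4). ∎

## Appendix B: Confined Strings

We prove Proposition 1. The string $G_0=Z_i$ or $X_iX_{i+1}$ is an edge of a Majorana path. Number the edges of this path consecutively, with $G_0$ as edge $0$. The sublayers act alternately on even and odd edges. We first ignore the encoding steps and take $r\ge2$.

Let $x,y$ be the active edges occupied by the two modes of the string, starting from $(0,0)$. From one sublayer to the next, each moves by $\pm1$ with equal probability, although not always independently. With $\alpha=\pi/2r$, put
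$$\psi(x,y)=\tfrac12(\cos\alpha x+\cos\alpha y)=\cos\tfrac{\alpha(x+y)}2\,\cos\tfrac{\alpha(x-y)}2.$$
The first form shows that $\psi(x_t,y_t)/\cos^t\alpha$ is a martingale. The even integer $|x|+|y|$ changes by at most two per step, and $\psi$ vanishes when it equals $2r$. By optional stopping, $|x|+|y|<2r$ holds for $k$ steps with probability at least $\cos^k\alpha$.

Let $\hat B_{\rm e},\hat B_{\rm o}$ be the even and odd sublayer matrices, restricted to pairs with $|x|+|y|<2r$. They are orthogonal projections, and $\hat B_{\rm e}$ fixes the point mass $\delta$ at $G_0$. The probability of staying confined for $k$ blocks and returning to $G_0$ is therefore
$$\langle\delta,(\hat B_{\rm e}\hat B_{\rm o})^k\hat B_{\rm e}\delta\rangle=\|\zeta\|^2\ge\frac{\cos^{2k}\alpha}{8r^2}.$$
Here $\zeta$ is the image of $\delta$ under the first $k+1$ factors. It has total mass at least $\cos^k\alpha$ and is supported on at most $8r^2$ pairs. For $r\le1$, we instead turn off the at most two coins per block that move $G_0$, which has probability at least $4^{-k}$.

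In both cases the strings are supported in $I$ and avoid $\mathcal F$. An encoding step leaves them unchanged if its coins in $I$ are off, which has probability $\prod_{k\in I}(1-s_k)$. For matchgates, $L+1$ such blocks give (7).

For the off-diagonal family, we use $L$ such blocks. The last encoding step then sends $X_iX_{i+1}$ to $Z_iZ_{i+1}$ with probability $s_is_{i+1}$. The last block fixes this string with probability at least $1/16$. ∎

## Appendix C: An Entropy Bound

Partition the chain into intervals of length at least $12$, called *cells*. Let $\Pi_j$ be the permutation average on cell $j$, and let $\Pi=\prod_j\Pi_j$. Write $N_j(P)$ for the size of the orbit of $P$ under the permutations of cell $j$.

*a) Commuting Sets:* A commuting set fills only a small part of any large orbit. Related bounds for Majorana monomials of one fixed degree appear in [19]. We need a bound that multiplies over cells.

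**Lemma 2.** *If the strings in $\mathcal V$ commute pairwise, then $(\Pi1_{\mathcal V})(P)\le\prod_jN_j(P)^{-1/36}$.*

*Proof.* Consider one path of one cell, with $\nu\ge12$ modes. Let $d\le\nu/2$ be the number of modes of its minority type, occupied or empty, and skip the path if $d=0$. Set $g=\lceil d/6\rceil\le\nu/6$ and $z=1+\lfloor\nu/2g\rfloor\ge4$. Choose $g$ disjoint groups, each with one minority mode and $z-1$ majority modes. Since $z\ge\nu/2d$,
$$\binom\nu d\le(e\nu/d)^d\le(2ez)^{6g}\le z^{18g}.\tag{14}$$

Order the groups of all paths and cells, and index them by $\alpha$. A uniform permutation stays uniform if it is preceded by independent uniform permutations within the groups. Permutations also preserve commutation. By (14), it is thus enough to show that permuting within groups lands in any given commuting set with probability at most $\prod_\alpha z_\alpha^{-1/2}$.

An outcome $P_a$ is specified by the position $a_\alpha$ of the minority mode in each group. Let $\mathcal C$ be the set of successful outcomes, which we may assume nonempty. For $a\in\mathcal C$, let $k_\alpha^+(a)$ count the values of coordinate $\alpha$ among members of $\mathcal C$ that agree with $a$ before $\alpha$. Define $k_\alpha^-(a)$ likewise, with agreement after $\alpha$. Choosing the coordinates one at a time, in either order, shows that
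$$\sum_{a\in\mathcal C}\prod_\alpha k_\alpha^\pm(a)^{-1}=1.$$

Suppose that $a'\in\mathcal C$ agrees with $a$ before $\alpha$, and that $a''\in\mathcal C$ agrees with $a$ after $\alpha$. The strings $P_aP_{a'}$ and $P_aP_{a''}$ commute. They are products of bilinears and share only group $\alpha$. Hence $\gamma_{a_\alpha}\gamma_{a'_\alpha}$ commutes with $\gamma_{a_\alpha}\gamma_{a''_\alpha}$, so the three positions are not all distinct.

It follows that one of $k^\pm_\alpha$ equals $1$ or both equal $2$. In either case $k^+_\alpha k^-_\alpha\le z_\alpha$. Cauchy–Schwarz now gives
$$|\mathcal C|\prod_\alpha z_\alpha^{-1/2}\le\sum_{a\in\mathcal C}\prod_\alpha(k^+_\alpha k^-_\alpha)^{-1/2}\le1.$$
There are $\prod_\alpha z_\alpha$ outcomes in total, which proves the claim. ∎

*b) Entropy:* Write $H$ for Shannon entropy and $D$ for relative entropy. If $A$ averages over a group of permutations, then $D(q\|Aq)=H(Aq)-H(q)$. This is also the minimum of $D(q\|q')$ over invariant distributions $q'$.

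**Lemma 3.** *Let $u$ be a convex combination of indicators of commuting sets. Every distribution $q$ on strings satisfies*
$$H(q)\le C\big(1+\mathbb E_q[-\log u]+\sqrt n\,\Delta\big),\qquad\Delta=D(q\|B_1q)+D(q\|B_2q).$$

*Proof.* We may assume that $n$ is large and that $u>0$ on the support of $q$. Put $b=\lceil n^{1/8}\rceil$ and take cells of lengths between $b$ and $3b$. Let $B_{a,j}$ be the part of $B_a$ inside cell $j$.

For the uniform measure on $K$ points, $\operatorname{Ent}(h^2)\le(2+\log K)\operatorname{Var}h$ [20]. Apply this on each orbit and then use (2). For any distribution $g$, we obtain
$$D(g\|\Pi_jg)\le Cb^3\sum_{G\text{ in cell }j}\|\sqrt g-\tau_G\sqrt g\|^2\le Cb^4\sum_aD(g\|B_{a,j}g).$$
The last step uses $\|\sqrt g-\sqrt{g'}\|^2\le D(g\|g')$ with $g'=B_{a,j}g$, which is invariant under the relevant $\tau_G$.

We tensorize as in [21], writing $\Pi_{<j}$ and $B_{a,<j}$ for products over earlier cells:
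$$\begin{aligned}D(q\|\Pi q)&=\sum_jD(\Pi_{<j}q\,\|\,\Pi_j\Pi_{<j}q)\\&\le Cb^4\sum_{a,j}D(\Pi_{<j}q\,\|\,B_{a,j}\Pi_{<j}q)\\&\le Cb^4\sum_{a,j}D(B_{a,<j}q\,\|\,B_{a,j}B_{a,<j}q)\le Cb^4\Delta.\end{aligned}$$
The second inequality is data processing under $\Pi_{<j}$. In the third, the sum over $j$ telescopes to at most $H(B_aq)-H(q)$.

The variational formula for relative entropy gives $\mathbb E_q\log(u/\Pi u)\le D(q\|\Pi q)$, because $u/\Pi u$ has mean one under $\Pi q$. With Lemma 2, this yields
$$\tfrac1{36}\,\mathbb E_q\sum_j\log N_j\le\mathbb E_q[-\log u]+C\sqrt n\,\Delta.\tag{15}$$

Now take two such partitions with no common cut. Any two neighboring sites share a cell in one of them. A string is therefore determined by its first letter and by the list of cells on which it is not frozen, together with its restrictions to those cells.

Let $w(P)=\prod_jN_j(P)^{-12}$, with the product taken over both partitions. A cell has at most $16b^2$ orbits, each nontrivial orbit has size at least $b$, and there are at most $2b^7$ cells. Hence
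$$\sum_Pw(P)\le4(1+16b^{-9})^{2b^7}\le C.$$
Gibbs' inequality gives $H(q)\le\mathbb E_q[-\log w]+\log\sum w$. Applying (15) to both partitions finishes the proof. ∎

## Appendix D: The Cost of Low Entropy

Fix $m$ and write $\lambda=\lambda_m$, which we may assume positive. Call site $k$ *heavy* if $s_k>1/2$ and *light* otherwise. Define
$$\mathcal E(h)=\sum_Tw_T\|h-\tau_Th\|^2.$$
The sum contains each generator with weight $1$ and each $Y_k$ with weight $s_k$, with two changes for the off-diagonal family. There we omit $Y_k$ if $k$ is heavy and has no light neighbor, and we add $Z_kZ_{k+1}$ with weight $1$ if both sites are heavy. Let $\mathcal E_W$ keep only the terms supported in $W$.

*a) Dissipation:* The following is a weighted form of the detectability argument of [22].

**Lemma 4.** *If $\|f\|=1$ and $h=B_2B_1EB_2B_1f$, then $\mathcal E(h)\le C(1-\|h\|^2)$.*

*Proof.* Let $\tau$ be the product of $\tau_{Y_k}$ over heavy sites. Then $E=\tilde E\tau$, where $\tilde E$ has $\min\{s_k,1-s_k\}$ in place of $s_k$. Moving $\tau$ to the right replaces each generator $G$ of the first block by $\tau(G)$. Thus $h$ arises from $f_0=\tau f$ by steps
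$$f_j=f_{j-1}-\omega_j(1-\tau_j)f_{j-1},\qquad0\le\omega_j\le\tfrac12.$$
Each $\tau_j$ fails to commute with only boundedly many others, a relation we write as $i\sim j$.

Put $e_j=\|(1-\tau_j)f_{j-1}\|$. Step $j$ lowers the squared norm by $\omega_j(1-\omega_j)e_j^2$. A step that commutes with $\tau_j$ cannot increase $\|(1-\tau_j)\,\cdot\,\|$. Any other step $i$ increases it by at most $2\omega_ie_i$. So $\|(1-\tau_j)h\|\le e_j+2\sum_{i\sim j}\omega_ie_i$, and
$$\sum_j\omega_j\|(1-\tau_j)h\|^2\le C\sum_j\omega_je_j^2\le C(1-\|h\|^2).$$

This covers the generators, the light $Y_k$, and the terms $Z_kZ_{k+1}=\tau(X_kX_{k+1})$. For a heavy $Y_k$ that occurs in $\mathcal E$, take $G=Z_k$, or the $XX$ bond to a light neighbor. Then $\tau_{Y_k}=\tau_G\tau_{\tau(G)}\tau_G$, and the triangle inequality covers this term too. ∎

*b) One Window:* On a single window, the encoding moves strings from small orbits into exponentially large ones.

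**Lemma 5.** *Fix $\eta>0$ and let $m$ be large in terms of $\eta$. Let $\mathcal N$ be the set of non-frozen strings on a window $W$. If $A\subseteq\mathcal N$ and $|A|\le2^{m/100}$, then every function $h$ of strings on $W$ satisfies*
$$\|1_Ah\|^2\le C_\eta\lambda^{-1}\mathcal E_W(h)+\eta\|1_{\mathcal N}h\|^2.$$

*Proof.* Call a string *balanced* if it occupies between a quarter and three quarters of each path. We first find a random balanced $T$ with
$$\mathbb E_T\|h-\tau_Th\|^2\le C\lambda^{-1}\mathcal E_W(h).\tag{16}$$
For $k$ in the middle, $Y_k\propto\gamma_1\cdots\gamma_{2k-2}\gamma_{2k}$ is balanced. If no such $Y_k$ is omitted from $\mathcal E$, choose one with probability proportional to $s_k$. Otherwise, if a heavy middle site $k$ has a light neighbor, choose $T=Y_k$.

In the remaining case the whole middle is heavy. Choose $T=Y_kY_{k'}$ with $k,k'$ its endpoints, which is balanced for large $m$. On each middle bond, $\tau_{XX}\tau_{YY}\tau_{ZZ}$ swaps the two qubits. So $\tau_T$ is a conjugate of $\tau_{Y_kY_{k+1}}$ by fewer than $m$ swaps. In this word each involution occurs a bounded number of times, and Cauchy–Schwarz bounds the left side of (16) by $Cm\,\mathcal E_W(h)$.

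We now work on $\mathcal N$. Modify each $\tau_T$ to fix any string that it would send out of $\mathcal N$. It remains an involution, and (16) still holds. Let $F$ be the average of these involutions and set $K=(\Pi_WF)^j\Pi_W$, which is symmetric and stochastic. Telescoping with (2) and (16) gives
$$\|h-Kh\|^2\le Cj^2\lambda^{-1}\mathcal E_W(h).$$

Call a string *spread* if its orbit has size at least $2^{m/50}$. A string that is not spread has fewer than $m/50$ minority modes on each path, since $\binom\nu d\ge2^d$ for $d\le\nu/2$. Its product with a balanced $T$ is therefore spread.

After a uniform permutation, any string in $\mathcal N$ anticommutes with $T$ with probability at least $3/16$. To see this, pick an occupied and an empty mode on one path. With probability at least $3/8$, exactly one of them lands in $T$. On this event, exchanging the two reverses the commutation sign.

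Thus, except with probability $(13/16)^j$, the chain $K$ is at a spread string just before one of its $\Pi_W$ steps. Conditioned on the first such time, all later point probabilities are at most $2^{-m/50}$, because the steps are doubly stochastic. The row sums of $K1_A$ are therefore at most $\rho=(13/16)^j+2^{-m/100}$, and its column sums are at most $1$. Schur's test gives $\|1_AK\|^2=\|K1_A\|^2\le\rho$. Hence, on $\mathcal N$,
$$\|1_Ah\|^2\le2\|h-Kh\|^2+2\rho\|h\|^2.$$
It remains to take $j$ and $m$ large. ∎

*c) The Whole Chain:* A *fiber* over $W$ is the set of strings with given letters outside $W$.

**Lemma 6.** *There is an absolute $m_0$ such that the following holds for $m\ge m_0$. Let $A$ consist of strings that are not frozen on the chain, with at most $2^{m/100}$ in each fiber over some window $W$. If $\|h\|\le1$, then*
$$\|1_Ah\|^2\le C\lambda^{-1}\mathcal E(h)+\tfrac1{50}.$$

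*Proof.* Lemma 5, applied in each fiber, handles the strings of $A$ that are not frozen on $W$, with error $\eta$.

For the others, slide $W=W_0$ to the left end of the chain in steps of $a=\lfloor m/400\rfloor$ sites, with a possibly shorter last step. This gives windows $W_j$ and intervals $\Omega_j=W_0\cup\dots\cup W_j$. With $R=802$, windows whose indices differ by at least $R$ are disjoint.

Let $A_0$ contain the strings that are not frozen on $W_0$. For $j\ge1$, let $A_j$ contain those that are frozen on $\Omega_{j-1}$ but not on $\Omega_j$. These sets are disjoint. For $j\ge1$, a string in $A_j$ is not frozen on $W_j$ but is frozen on its last $m-a$ sites. This leaves at most $4^{a+1}\le2^{m/100}$ restrictions to $W_j$.

Apply Lemma 5 on $W_j$, only in the fibers that are frozen on $\Omega_j\setminus W_j$. Every string in the error term then lies in some $A_i$ with $j-R<i\le j$. Thus
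$$\|1_{A_j}h\|^2\le C_\eta\lambda^{-1}\mathcal E_{W_j}(h)+\eta\sum_{j-R<i\le j}\|1_{A_i}h\|^2.$$
The sum over $j\ge1$ is at most $RC_\eta\lambda^{-1}\mathcal E(h)+R\eta$. The same bound holds when sliding to the right. A string that is frozen on $W$ but not on the chain is counted in one of the two directions. Choosing $\eta=1/(50(2R+1))$ fixes $m_0$ and proves the lemma. ∎

Call the input *exceptional* if the family is off-diagonal and all sites are heavy.

**Lemma 7.** *Let $m_0\le m\le n$. Let $q$ be a distribution on strings that the walk can reach from a generator, with $H(q)\le n/3000$. If the input is exceptional, assume also that $q$ gives no mass to strings frozen on the chain. If $\|h\|\le1$ and $\|h-\sqrt q\|\le1/4$, then $\mathcal E(h)\ge c\lambda$.*

*Proof.* Take at least $n/2m$ disjoint windows. By the chain rule, their entropies conditioned on all other sites sum to at most $H(q)$. So one window $W$ has conditional entropy at most $m/1500$.

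Let $A$ contain the strings in the support of $q$ whose conditional probability in their fiber over $W$ is at least $2^{-m/100}$. Each fiber contains at most $2^{m/100}$ of them. Markov's inequality gives $q(A)\ge9/10$, so $\|1_Ah\|^2\ge(\sqrt{0.9}-1/4)^2>2/5$.

Lemma 6 bounds the non-frozen part of $A$. The identity string, and $Y^{\otimes n}$ in the off-diagonal family, are fixed by every move and so are unreachable. The frozen part of $A$ therefore lies in $\{X^{\otimes n},Z^{\otimes n}\}$, and it is empty for an exceptional input.

For any other input, the $Y_k$ terms of $\mathcal E$ have total weight at least $\lambda$. Averaging over them shows that each of these two strings $P$ satisfies
$$h(P)^2\le2\lambda^{-1}\mathcal E(h)+2\max_kh(PY_k)^2\le C\lambda^{-1}\mathcal E(h)+\tfrac2{50}.$$
The last step is Lemma 6 for a single string. Altogether $2/5<C\lambda^{-1}\mathcal E(h)+1/10$. ∎

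## Appendix E: The Conditioned Walk

We prove Proposition 2. We may assume that $p(P)>0$ and that $n$, and hence $L$, is large. Put $\Gamma=-\log p(P)$. The goal is
$$1+\Gamma\ge c\min\{n,L\lambda\}.\tag{17}$$

*a) Costs of the Steps:* Let $K_1,\dots,K_N$ be the steps of the walk, and let $u_t(Q)$ be the probability of ending in $\mathcal Z$ from $Q$ at time $t$. For fixed coins the walk preserves commutation. So $u_t$ is a convex combination of indicators of commuting sets.

Conditioned on ending in $\mathcal Z$, the walk $(P_t)$ is a Markov chain with kernel $K_t(Q,Q')u_t(Q')/u_{t-1}(Q)$. All expectations below refer to this chain. Let $q_t$ be the law of $P_t$ and put $H_t=H(q_t)$. Define
$$d_t=\mathbb E\log\frac{u_t(P_t)}{u_{t-1}(P_{t-1})},\qquad d_t^*=d_t+H_t-H_{t-1},\qquad\epsilon_t=d_t+d_t^*.$$
The numbers $d_t$ and $d_t^*$ are the relative entropies of the law of $(P_{t-1},P_t)$ with respect to $q_{t-1}(Q)K_t(Q,Q')$ and $q_t(Q')K_t(Q,Q')$. Both are nonnegative, because $K_t$ is symmetric and stochastic. Also $\sum_td_t=\Gamma$ and $H_0=0$. For $t\le t'$, it follows that
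$$\mathbb E[-\log u_t(P_t)]\le\Gamma,\qquad H_t\le H_{t'}+\Gamma,\qquad\sum_{j\le t'}\epsilon_j\le2\Gamma+H_{t'}.\tag{18}$$

*b) The Entropy Stays Low:* Consider a time $t$ with $K_t=B_1$ and $K_{t+1}=B_2$. Data processing gives
$$D(q_t\|B_1q_t)\le D(q_t\|B_1q_{t-1})\le d_t,\qquad D(q_t\|B_2q_t)\le D(q_t\|B_2q_{t+1})\le d^*_{t+1}.$$
Given $t'\ge N/2$, (18) provides such a time $t\in[t'/2,t')$ with $\epsilon_t+\epsilon_{t+1}\le C(\Gamma+H_{t'})/L$. Since $n\le4L+6$, Lemma 3 then yields
$$H_t\le C(1+\Gamma)+CH_{t'}/\sqrt L.$$
Start from $t'=N$, where $H_N\le n\log2\le CL$, and apply this estimate twice. We obtain a time $t_*\ge N/4$ with $H_{t_*}\le C(1+\Gamma)$. By (18),
$$\max_{t\le t_*}H_t\le C(1+\Gamma),\qquad\sum_{t\le t_*}\epsilon_t\le C(1+\Gamma).\tag{19}$$
If some $H_t$ with $t\le t_*$ exceeds $n/3000$, then (17) holds. Assume from now on that none does.

*c) Every Round Has a Cost:* A *round* consists of the five steps $B_1,B_2,E,B_1,B_2$ that follow a time $t$ divisible by six. Let $\epsilon$ be the sum of their costs $\epsilon_j$, and put $h=B_2B_1EB_2B_1\sqrt{q_t}$. Expanding over trajectories and applying Jensen's inequality gives
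$$\langle\sqrt{q_{t+5}},h\rangle\ge\mathbb E\left[\sqrt{\frac{q_{t+5}(P_{t+5})}{q_t(P_t)}}\;\frac{u_t(P_t)}{u_{t+5}(P_{t+5})}\right]\ge e^{-\epsilon/2}.$$
Since $\|h\|\le1$, we get $1-\|h\|^2\le\epsilon$ and $\|h-\sqrt{q_{t+5}}\|^2\le\epsilon$.

Suppose that the input is not exceptional and that the round ends by time $t_*$. Either $\epsilon>1/16$, or Lemmas 7 and 4 give $c\lambda\le\mathcal E(h)\le C\epsilon$. In both cases $\epsilon\ge c\lambda$. There are at least $cL$ such rounds, and they are disjoint. So (19) gives $1+\Gamma\ge cL\lambda$.

If the input is exceptional, run the same argument with $m=m_0$, for which $\lambda=m_0^{-2}$. For a small enough $c$, the first $cn$ rounds end by time $t_*$, and during them the string cannot cover the chain. It is therefore not frozen, so Lemma 7 applies and gives $1+\Gamma\ge cn$. This proves (17) in all cases. ∎
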